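# Travel-Time Bounds for Connected Visibility Deployment in Unknown Polygons with Holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of unit-speed robots starts at a vertex of an unknown polygon with $n$ vertices and $h$ holes. It must come to rest seeing the whole polygon, and it must stay connected by line of sight throughout. Obermeyer, Ganguli and Bullo solved this problem with $\lfloor (n+2h-1)/2\rfloor$ agents, and the best subsequent time guarantee is linear in $n$. We work in their timing model, where sensing is exact and communication and computation take no time. We give a deterministic algorithm that finishes in time $O(D\log^2 n)$ with $\lfloor (n+2h-2)/2\rfloor$ or more agents, where $D$ is the largest geodesic distance from the start. For each fixed $\varepsilon>0$, the same bound holds whenever the team exceeds the smallest connected guard set of the given polygon by $\varepsilon$ times the number of reflex vertices. We also show that every deterministic algorithm sometimes needs time $\Omega(D\log n/\log\log n)$, even with about $n$ agents and no holes.

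## I. Introduction

Robots sent to watch an unfamiliar building must explore it, choose their posts, and keep in contact while doing both. A large team ought to finish in a time governed by how far the building extends, however many rooms it has. We prove this, up to logarithmic factors, for the *Distributed Visibility-Based Deployment Problem with Connectivity* of Obermeyer, Ganguli and Bullo [1].

When the environment is known, choosing the posts is the cooperative guards problem. Without holes, $\lfloor (n-2)/2\rfloor$ connected guards suffice and are sometimes needed [2]. With $h$ holes, Ahlfeld and Hecker proved the upper bound $\lfloor (n+2h-2)/2\rfloor$ (see [3], [6]). The channel construction of Bjorling-Sachs and Souvaine [4] lowers it to $\lfloor (n+h-2)/2\rfloor$ [3], [6]. These bounds do not say how quickly a connected team can reach the posts.

For unknown environments of bounded diameter, the algorithm of [1] uses $\lfloor (n+2h-1)/2\rfloor$ agents and time $O(n^2+nh)$, or $O(n+h)$ under a perimeter condition. Ashok et al. [5] treat polygons without holes. They use up to $n$ agents and $O(\min\{n,\tilde d^{\,2}\})$ synchronous rounds, where $\tilde d$ is a combinatorial diameter. The best result we know for polygons with holes is due to Augustine and Ramachandran [6]: $\lfloor (n+h-2)/2\rfloor$ agents and $O(n)$ rounds. A round allows one straight move, so this gives travel time $O(n\Delta)$, where $\Delta$ is the length of the longest line of sight. Meriaux et al. [7] study the orthogonal case.

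Bounds in terms of the radius are familiar from collective graph exploration. Dereniowski et al. [8] explore unweighted graphs in time proportional to the radius with a team of superlinear size. Cosson and Massoulié [9] recently obtained polylogarithmic guarantees for trees. In those problems the agents need not stay connected, and they have no final formation to reach.

Our contribution is a deployment algorithm for the timing model of [1], in which only travel takes time. Let $D$ be the geodesic radius about the starting vertex, $r\ge1$ the number of reflex vertices, and $g$ the minimum size of a connected guard set. The $N$ agents know none of these quantities. They finish in time

- $O(D\log^2 n)$ if $N\ge\lfloor (n+2h-2)/2\rfloor$,
- $O(\varepsilon^{-6}D\log^2(2r))$ if $N\ge g+\varepsilon r$ with $0<\varepsilon\le1$, and
- $O(r\Delta)$ whenever the task is feasible, that is, $N\ge g$.

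Even with a map, every algorithm needs time at least $D-\Delta$. The first bound is therefore within a factor $O(\log^2n)$ of the optimal time plus $\Delta$ on every instance. When $D=O(\Delta)$, it replaces the factor $n$ in the earlier guarantee by $\log^2n$. The second bound gives this speed with a team size that depends on the instance. A lower bound shows that the factor $\log^2 n$ cannot be reduced below order $\log n/\log\log n$ by a deterministic algorithm.

The speed has a cost. Unlike the agents of [1], ours share a map and are coordinated through their network. We also make no claim about the round models of [5], [6], which charge for message delays.

Sections II–IV give the notation, the problem and the agent model. Section V shows how to reach guard positions quickly once a map is available. Section VI shows how to obtain the map, and proves the main theorem and the lower bound. Section VII concludes.

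## II. Notation and Preliminaries

The environment $\mathcal E$ is a closed polygonal region with $n$ vertices, $h$ holes and $r$ reflex vertices. No vertex has angle $\pi$. Points $x,y$ *see* each other if $[x,y]\subset\mathcal E$. A finite set is a *connected guard set* if every point of $\mathcal E$ sees one of its members and its visibility graph is connected. The minimum size of such a set is $g$. A convex environment needs no motion, so we assume $r\ge1$.

Let $p_0$ be the starting vertex and $d$ the shortest-path distance in $\mathcal E$. Put $D=\max_x d(p_0,x)$, and let $\Delta$ be the length of the longest segment in $\mathcal E$. Then $\Delta\le2D$. Logarithms have base 2, and all implied constants are absolute.

Let $W$ consist of $p_0$ and the reflex vertices. Shortest paths bend only at reflex vertices. Hence $W$ is a connected guard set, and $g\le|W|\le r+1$.

The *Euler tour* of a rooted tree with $m$ vertices is the sequence of $2m-1$ vertices met by a depth-first traversal. Cut it into consecutive pieces of $s$ entries, the last possibly shorter. The vertices of a piece form a subtree with at most $s$ vertices, called an *$s$-block*. The blocks cover the tree and may overlap. The *top* of a block is its vertex nearest the root.

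## III. Problem Description and Assumptions

The $N$ agents start together at $p_0$ with no information about $\mathcal E$. Their visibility graph must be connected at every instant. The *deployment time* $t^*$ is the time after which they are at rest and together see all of $\mathcal E$. Some agent must get within sight of a point farthest from $p_0$, so $t^*\ge D-\Delta$.

We adopt the following assumptions from [1]. The last comes from its theorem on time to convergence.

1. The environment does not change. Its boundary components are pairwise disjoint simple polygons.
2. Agents differ only in their identifiers $0,\dots,N-1$.
3. Agents block neither the motion nor the view of one another.
4. Agents that see each other can agree on coordinates.
5. Messages are delivered reliably.
6. Communication and computation take no time.

## IV. Sensing, Motion, and Communication

An agent is a point moving at speed at most 1. It senses exactly the agents and the part of $\partial\mathcal E$ in its line of sight, including the vertices there. It can exchange messages with the agents it sees.

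While the visibility graph is connected, observations can be relayed to agent 0 and commands relayed back without delay. We may therefore describe the algorithm as one controller acting on all observations made so far, provided we verify connectivity. We often do so by checking that the stationary agents are connected and that each moving agent sees one of them.

## V. Placement in a Known Environment

In this section the team is at $p_0$ and has a map. We give three plans for reaching a connected guard set.

For the first plan, fix a minimum connected guard set $\Gamma$. It can be computed from the map by quantifier elimination over the reals. Let $\mathcal T$ be a spanning tree of its visibility graph, rooted at a guard that sees $p_0$.

**Lemma 5.1 (Direct Placement).** *If $N\ge g$, the team can occupy $\Gamma$ in time $g\Delta$ while staying connected.*

*Proof.* One agent per guard leaves $p_0$ at time 0, goes to the root, and descends $\mathcal T$ at unit speed to its guard. An agent on an edge of $\mathcal T$ sees the agent that stopped at the upper end. Any remaining agents wait at $p_0$ and see the root's agent. ∎

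The tree $\mathcal T$ can be much deeper than $D$. The other two plans avoid walking down it.

### A. Placement on a Triangulation

We pair up triangles as in [5], [6], but choose the dual tree according to distance from $p_0$. Agents whose posts come late can then serve as temporary relays for those whose posts come early.

**Theorem 5.2 (Placement without Spare Agents).** *If $N\ge m:=\lfloor (n+2h-2)/2\rfloor$, the team can occupy a connected guard set of size at most $m$ in time $O(D\log n)$ while staying connected.*

*Proof.* Triangulate $\mathcal E$ by diagonals. There are $t=n+2h-2\ge2$ closed triangles [10, Lemma 5.2]. For a triangle $f$, let $o(f)$ be a point of $f$ minimizing $d(p_0,\cdot)$, and let $\delta(f)$ be the minimum. We use the following observation.

$(*)$ If $o(f)\neq p_0$, every point of a shortest path from $p_0$ to $o(f)$ lies in a triangle $f'$ with $\delta(f')<\delta(f)$.

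This is clear for points before the end of the path. It extends to the endpoint because the triangles are closed and finite in number.

*Ordering.* We list the triangles in nondecreasing order of $\delta$, starting with a triangle $f_1\ni p_0$, so that each later triangle shares a side with an earlier one. To extend a partial list, take an unlisted $f$ with $\delta(f)$ least. The triangles containing $o(f)$ are connected through shared sides, and all have $\delta\le\delta(f)$. One of them is already listed, by $(*)$ or because $o(f)=p_0$. So an unlisted one adjoins a listed one, and it may come next. Give each triangle other than $f_1$ an earlier neighbor as its parent.

*Guards.* While at least three triangles remain in this tree, take a deepest leaf $f$, with parent $f'$.

- If $f$ has a sibling, remove the two as a *group* with *anchor* $f'$.
- Otherwise remove $\{f,f'\}$ as a group, with the parent of $f'$ as anchor.

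The group and its anchor form a path of three triangles, so they have a common vertex. This vertex is the group's guard. If two triangles remain at the end, they form a last group, with a common vertex as guard. If only $f_1$ remains, add it to the last group, whose anchor it is.

There are $m$ groups, and each guard lies in all triangles of its group. Give number 1 to the group containing $f_1$, and number the others $2,\dots,m$ by their earliest triangles. For $j\ge2$, the anchor of group $j$ precedes both triangles of that group, so it belongs to a group with a smaller number. Hence guards $1,\dots,j$ are connected for every $j$.

*Motion.* Guard 1 lies in $f_1$ and is reached by a straight move. Waiting agents stay at $p_0$, where they see it. Suppose guards $1,\dots,k$ are in place, with $k<m$. Put $q=\lceil (m-k)/3\rceil$. Call a triangle *early* if it precedes both triangles of group $k+q$. Early triangles belong to groups $1,\dots,k+q-1$.

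First, for each early triangle $f$ outside groups $1,\dots,k$, send a scout to $o(f)$ along a shortest path. The scouts start together and move at unit speed. At time $x$ a moving scout is in an early triangle with $\delta\le x$. That triangle contains a guard or a scout that has already arrived. The scouts that have arrived are connected to the guards, by $(*)$ and induction on $\delta$.

Now every early triangle contains a stationary agent. For $j=k+1,\dots,k+q$ in parallel, send an agent along a shortest path to $o(f)$, where $f$ is the anchor of group $j$, and then across $f$ to guard $j$. The anchor is early, so by $(*)$ the agent stays in early triangles. Every early triangle now contains a guard, and the scouts can retrace their paths.

This phase takes time at most $3D+\Delta$. It uses at most $2(q-1)+q\le m-k$ of the waiting agents. It reduces $m-k$ by at least a third, so $O(\log n)$ phases suffice. ∎

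### B. Placement on a Minimum Guard Set

The third plan reaches $\Gamma$ itself, using spare agents as scaffolding. Let $Z$ be a tree of shortest paths from $p_0$ to the points of $W$. Manning all of $Z$ would let every guard reach its post in time $O(D)$, but we can afford only a small fraction of $Z$ at a time. We therefore work with blocks of $Z$ of decreasing size. At each size, we install enough guards to make the blocks of the next size accessible.

Some agents will be *posted*, meaning that they never move again. The posted agents will always be connected and will include one at $p_0$. A point is *lit* if a posted agent sees it. An *$s$-route* is a polygonal path in $\mathcal E$ from $p_0$, given by a sequence of waypoints, whose last waypoint is lit and which has no $s$ consecutive unlit waypoints.

**Lemma 5.3 (Convoys).** *Suppose an $s$-route of length $\lambda$ ends at a vertex of an $s$-block of $Z$. Then a convoy of $2s$ agents, with any number of passengers, can leave $p_0$ and man every vertex of the block in time $2\lambda+2D$, staying connected to the posted agents. The convoy can return in the same time.*

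*Proof.* To pass from one lit waypoint to the next, the convoy leaves an agent at the first and at each unlit waypoint between them. This takes at most $s$ agents, so at least one reaches the second lit waypoint. The rearmost agent then walks forward and collects the others. At the end of the route, the convoy spreads through the block, leaving an agent at each vertex. The block has diameter at most $2D$. To return, the convoy reverses its motion. ∎

**Theorem 5.4 (Placement with Spare Agents).** *If $N\ge g+\varepsilon r$ with $0<\varepsilon\le1$, the team can occupy $\Gamma$ in time $O(\varepsilon^{-6}D\log^2(2r))$ while staying connected.*

*Proof.* Pad the Euler tour of $Z$ with copies of $p_0$ until its length is a power of two, $M=2^k$. Then $|W|\le M<6r$. Put $\eta=\varepsilon/36$, and let $P_0$ be the least power of two with $P_0\ge2^{14}\eta^{-3}$. If $M<P_0$, then $g=O(\varepsilon^{-3})$ and Lemma 5.1 suffices. So assume $M\ge P_0$, which implies $\varepsilon r\ge3$.

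Post one agent at $p_0$ and one at the root of $\mathcal T$. For each guard $x$, fix a point $a(x)\in W$ that it sees. Order $\Gamma$ so that parents precede children.

*Levels and targets.* There is one level for each $P=P_0,2P_0,\dots,M$, so there are at most $k$ levels. Level $P$ uses the $P$ blocks with $s=M/P$ entries. At each level, assign to every guard $x$ one block containing $a(x)$, its *home*. The task of a level is to post agents at the following *targets*.

- If $P<M$: for each block of the next level, one guard that sees its top.
- If $P=M$: all guards.
- If $P=P_0$, additionally: for each block that is a home, the first guard with that home. These guards are the *pioneers*.

A level has at most $3P$ targets. The root of $\mathcal T$ is already posted and needs no further work.

*Permanent blocks.* At each level we select a set $\mathcal H$ of blocks that will stay manned once they are used. The *ascent* of a target $x$ is the path in $\mathcal T$ that starts at the parent of $x$ and climbs to the first guard whose home is in $\mathcal H$, or to the root if there is none. Let $\mathcal A_x$ be the set of homes of the guards on the ascent. Put
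$$\theta=\frac{\eta}{8k}+\sqrt{\frac{18}{\eta P}}<1 .$$
We claim that $\mathcal H$ can be chosen so that
$$|\mathcal H|\le4\theta P,\qquad \sum_x|\mathcal A_x|\le \frac{9P}{\theta},\qquad |\mathcal A_x|\le \frac{\eta P}{2}\ \text{ for all targets }x. \tag{1}$$

Include each block independently with probability $\theta$. Then $\mathbb E|\mathcal H|=\theta P$. Each new home met by an ascent ends it with probability $\theta$, so $\mathbb E|\mathcal A_x|\le1/\theta$. By Markov's inequality, some outcome has $|\mathcal H|\le3\theta P$ and satisfies the second inequality in (1).

For this outcome, at most $18/(\theta\eta)\le\theta P$ targets violate the third inequality. For each of them, add the home of its parent to $\mathcal H$. This makes its set $\mathcal A_x$ a singleton and enlarges no other such set, which proves (1). The controller can find a suitable $\mathcal H$ deterministically by search.

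Summing over the levels gives
$$\sum_{\text{levels}}\frac{|\mathcal H|}{P}\le\frac\eta2+\frac{4}{1-2^{-1/2}}\sqrt{\frac{18}{\eta P_0}}\le\eta. \tag{2}$$

*Batches.* A *batch* is a set of targets with $\sum|\mathcal A_x|\le\eta P$. Suppose every block in $\mathcal F=\bigcup\mathcal A_x$ is reached by an $s$-route of length at most $\lambda$. Then the batch can be posted in time $O(\lambda+D)$ as follows.

1. Send a convoy to each block of $\mathcal F$ by Lemma 5.3. The agents to be posted as guards ride as passengers.
2. For each unoccupied guard $y$ on one of the ascents, a passenger walks through the home of $y$ to $a(y)$ and then to $y$.
3. For each target $x$ still unoccupied, with parent $y$, a passenger goes the same way to $y$ and continues to $x$.
4. Post these passengers. Also post the convoys of those blocks in $\mathcal F\cap\mathcal H$ that are being used for the first time. The other convoys return.

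In steps 2 and 3, each passenger sees an agent of a manned block or the agent at $y$. In step 4, each posted convoy is connected to previously posted agents through the lit end of its route. Each ascent ends at the root or at a guard that sees a posted convoy. So the posted agents remain connected.

*The first level.* Here each batch is a single target, and the pioneers come first, in order. We show that once the $i$th pioneer is posted, its home is reached by an $s$-route of length at most $8iD$.

The first pioneer is the root $x$, with route $p_0,x,a(x)$. Let $x$ be a later pioneer, with parent $y$. The homes of its proper ancestors have earlier pioneers, so they have routes, and $x$ can be posted. Now extend the route to the home of $y$ through that block to $a(y)$, and then through $y,x,a(x)$. These four points are lit, so the extension has at most $s-1$ unlit waypoints. Its length is at most $2D+3\Delta\le8D$.

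After the pioneers, every home has a route of length at most $8P_0D$, and the other targets can be posted. The first level takes time $O(P_0^2D)=O(\varepsilon^{-6}D)$.

*Later levels.* The previous level has lit the top of every block. Each vertex of $Z$ lies in a block, so it is lit or has a lit ancestor within $s-1$ edges. Hence the path in $Z$ to any top is an $s$-route of length at most $D$.

Form batches greedily, closing a batch as soon as $\sum|\mathcal A_x|$ exceeds $\eta P/2$. By (1) these are valid batches, and there are at most $1+18/(\theta\eta)=O(k/\eta^2)$ of them. The later levels take total time $O(k^2D/\eta^2)$, and the last one occupies all of $\Gamma$.

*Number of agents.* By (2), the posted convoys contain at most $2M\eta<\varepsilon r/3$ agents. The convoys of one batch contain at most $2s\cdot\eta P=2M\eta<\varepsilon r/3$ agents. With the guards and the agent at $p_0$, the total is at most $g+\varepsilon r$. ∎

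## VI. Deployment in an Unknown Environment

The agents first map $\mathcal E$ by visiting all of $W$, whose views cover $\mathcal E$. They then return to $p_0$ and run a plan from Section V. Mapping has three layers: a sparse graph that can be discovered locally, a procedure that supplies its frontier with agents, and a schedule that keeps the demand below $N$.

### A. The Cone Graph

At each $u\in W$, divide the interior angle into 13 equal closed sectors. In each sector, draw an arc from $u$ to a nearest other point of $W$ that $u$ sees, if there is one. Ties are broken by a fixed rule. Call the resulting digraph $G$.

An agent at $u$ can determine the arcs leaving $u$. A vertex seen directly behind another is never nearest, because the one in front is reflex. Any other visible vertex is convex exactly when initial parts of both its edges are visible and enclose an interior angle below $\pi$.

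This is a constrained Yao graph, and results like the next lemma go back to Clarkson [11]; see also [12]. We prove the directed version that we need.

**Lemma 6.1 (Stretch).** *For $u,w\in W$, the graph $G$ has a directed path from $u$ to $w$ of length at most $2d(u,w)$.*

*Proof.* Let $u\ne w$, and let $z$ be the first point of $W$ after $u$ on a shortest path to $w$. Let $(u,v)$ be the arc of a sector containing $z$. Choose $y\in[u,z]$ with $|uy|=|uv|$. We claim that $[v,y]\subset\mathcal E$, and may assume $v\ne y$.

For $0<\alpha\le1$, let $F_\alpha$ be the triangle $uvy$ scaled about $u$ by $\alpha$. Its *base* is the side opposite $u$. Take the largest $\alpha\le1$ for which $u$ is the only vertex of $\mathcal E$ in $F_\alpha$ off the base.

Suppose an edge of $\mathcal E$ meets the interior of $F_\alpha$. It is not incident with $u$, and it has no endpoint in $F_\alpha$ off the base. It must therefore cross one of the open segments $]u,v[$ and $]u,y[$ transversally. This is impossible, since both lie in $\mathcal E$. As $F_\alpha$ lies in $\mathcal E$ near $u$, we get $F_\alpha\subset\mathcal E$.

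If $\alpha<1$, the base contains a vertex $x$ of $\mathcal E$. It lies in the relative interior of the base, of $[u,v]$, or of $[u,y]$, so it is reflex. It is visible from $u$, lies in the sector, and is nearer than $v$. This contradiction proves the claim.

Since $|vy|\le(2\pi/13)|uv|<|uv|/2$, we have
$$d(v,w)\le|vy|+d(u,w)-|uv|\le d(u,w)-|uv|/2 .$$
The lemma follows by induction over the finitely many values of $d(\cdot,w)$ on $W$. ∎

### B. The Conveyor

Fetching every new agent from the start would be slow. Instead we keep agents along the explored arcs and move a whole chain forward at once. Heavily used parts of a chain are subdivided, which shortens their later moves. Relocating agents along a chain appears in [13], and storing reserves on the way to the demand recalls the resource controller of [14]. The logarithmic prices below were suggested by the analysis in [8].

The procedure CONVEYOR has a source $v_0\in W$, where the unused agents wait, and parameters $\ell>0$ and $L\in\{1,2,\dots\}$. A vertex is *claimed* when an agent is stationed there as its *sentinel*. The source is claimed at time 0. Whenever a vertex is claimed, the calling procedure may *release* further arcs of $G$. Each must have a claimed tail and length at most $2^L\ell$.

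Released arcs are divided into directed *links*. A link of *rank* $j$ has *duration* $2^j\ell$ and initial *price* $2Lj\cdot2^j\ell$. A new arc is a single link, of the least rank $j\ge0$ whose duration is at least the arc's length.

A link is *full* if an agent is assigned to it, and *empty* otherwise. New arcs are empty. An agent crosses a link in exactly its duration and then waits at the head. The link is *busy* during the crossing and *idle* at all other times.

Let $c(e)$ be the current price of a link $e$, and $\rho(e)$ its remaining busy time. For a directed walk $U$ of links from $v_0$, write $c(U)$ for its total price and put
$$\psi(U)=c(U)+\max_{e\in U}\rho(e).$$
The empty walk has $\psi=0$. Let $\Psi(x)$ be the minimum of $\psi$ over walks to $x$. Prices will be nonnegative, so the minimum is attained by a path, which we call *optimal*. Table I gives the rules.

**Table I. CONVEYOR**

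> **Arrival.** When an agent finishes crossing a link $e$:
> 1. If the head of $e$ is an unclaimed vertex of $W$, the agent becomes its sentinel and $e$ becomes empty.
> 2. If $e$ has been charged $2L$ times, replace it by its two halves, each of rank one less and with the initial price for that rank. The agent of $e$, if any, is assigned to the second half.
>
> **Shift.** After all arrivals at the current instant have been handled, one at a time, repeat the following while some unclaimed vertex has an optimal path consisting of idle links:
> 1. Let $Q$ be the initial part of that path ending with its first empty link.
> 2. An unused agent starts across the first link of $Q$. Each agent assigned to a link of $Q$ is reassigned to the next link and starts across it.
> 3. *Charge* every link of $Q$ whose rank is positive and exceeds all earlier ranks on $Q$. A charge lowers the price of a link by its duration.

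The empty link in a shift exists, because an idle full link cannot end at an unclaimed vertex. After $2L$ charges, a link of rank $j\ge1$ has price $2L(j-1)2^j\ell$, which is the total initial price of its halves. So prices stay nonnegative, and splitting a link does not change $\Psi$.

**Lemma 6.2 (Properties of the Conveyor).** *Suppose that by time $t$ there have been $A$ released arcs, $B$ claimed vertices and $S$ shifts. Then:*

*(i) The team is connected up to time $t$, and it can regroup at $v_0$ in further time $2t$ while staying connected.*

*(ii) It has used $S+1$ agents, and $S\le2(A+B)$.*

*(iii) Let $v_0,\dots,v_m$ be a directed path in $G$ of length $\lambda$, each of whose arcs is released by the time its tail and all earlier vertices of the path are claimed. If $v_m$ is unclaimed after the events at time $t$, then*
$$t<(2L^2+1)(2\lambda+B\ell)+S\ell .$$

*Proof.* (i) An agent on an arc sees the sentinel at the tail. Each sentinel other than the first sees the earlier sentinel at the tail of the arc by which it arrived. These arcs form a tree whose root paths have length at most $t$. To regroup, the agents on links first go back to the tails of their arcs, over distances they have already traveled. The tree is then emptied from the leaves inward.

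(ii) Each shift takes one unused agent and increases the number of full links by one. Each claim after the first empties one link. A shift makes at most $L$ charges, so there have been at most $S/2$ splits. Comparing full links with all links gives $S-(B-1)\le A+S/2$.

(iii) We first show that *a shift raises each value $\Psi(y)$ by at most $\ell$*.

Let the shift be along $Q$. Before the shift, every initial part $Q_x$ of $Q$, ending at $x$, satisfies $c(Q_x)=\Psi(x)$. Otherwise we could replace $Q_x$ by a better walk and improve the idle optimal path from which $Q$ was taken.

Let $U$ be optimal for $y$ before the shift, and let $\rho$ be its largest remaining busy time at that moment. If $U$ and $Q$ have no common link, then $\psi(U)$ does not change. Otherwise let $x$ be the head of the common link that comes last on $Q$. Let $\sigma$ be the largest duration on $Q_x$. All common links lie on $Q_x$, so after the shift their remaining busy times are at most $\sigma$.

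If $\rho\ge\sigma$, then $\psi(U)$ does not increase. If $\rho<\sigma$, split $U$ at $x$ into $U_1$ and $U_2$, and consider the walk $Q_xU_2$. After the shift its remaining busy times are at most $\sigma$. The first link of duration $\sigma$ on $Q_x$ is charged unless $\sigma=\ell$, so the price of $Q_x$ falls by at least $\sigma-\ell$. In terms of the values before the shift, the new value of $\psi(Q_xU_2)$ is at most
$$c(Q_x)-(\sigma-\ell)+c(U_2)+\sigma=\Psi(x)+c(U_2)+\ell\le c(U_1)+\rho+c(U_2)+\ell=\Psi(y)+\ell .$$
This proves the assertion about shifts.

Now follow the quantity $\Psi(v_i)$, where $i$ is the least index of an unclaimed vertex on the given path. By hypothesis all arcs of the path up to $v_i$ are released. Also $i\le B$. Regard the quantity as starting from $\Psi(v_0)=0$. It changes as follows.

- When the index advances across an arc of length $a$, we may append that arc's links to an optimal path. The arc's original duration is at most $2a+\ell$. So its links have total price at most $2L^2(2a+\ell)$, and the increase is at most $(2L^2+1)(2a+\ell)$.
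- A shift adds at most $\ell$. Releases and splits add nothing.
- When no shift is possible, every optimal path to $v_i$ has a busy link. The quantity is then positive, and by the next event it has fallen by at least the elapsed time.

The total increase up to time $t$ therefore exceeds $t$, which is the stated inequality. ∎

### C. Mapping with a Limited Team

One conveyor for all of $G$ could need more than $N$ agents. The procedure in Table II instead visits $b$ new vertices at a time, and mans only one block of the known territory while doing so. Its parameters are a length $R$ and an integer $b$ with $2\le b\le N/60$.

The set $K$ starts as $\{p_0\}$ and receives each vertex when it is first claimed. We write $\hat d(u)$ for the distance from $p_0$ to $u$ in the subgraph of $G$ induced by the current $K$.

**Table II. SURVEY$(R,b)$, round $i=1,2,\dots$**

> 1. Let $K_i$ be the current $K$. Form the $b$-blocks of a shortest-path tree from $p_0$ in $G[K_i]$.
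> 2. For each block in turn, move the team down the tree to its top. Start a fresh CONVEYOR there, with $\ell=R/b$ and $L=\lceil\log(ib)\rceil$. Release an arc $(u,v)$ as soon as $u$ is claimed in this run and either
>    - $(u,v)$ is a tree arc of the block, or
>    - $v\notin K_i$ and $\hat d(u)+|uv|\le iR$.
> 3. Stop the run as soon as $|K|=|K_i|+b$, or else after the events at time $T_i=(2L^2+1)(2i+2)R+58R$. Regroup and return to $p_0$.
> 4. If $|K|=|K_i|+b$, the round is *full*: skip the remaining blocks and begin the next round. If all blocks are processed without this happening, stop.

By Lemma 6.1, $K=W$ exactly when no arc leaves $K$. The team can test this condition.

**Lemma 6.3 (Properties of a Survey).** *SURVEY$(R,b)$ keeps the team connected and uses at most $N$ agents. Round $i$ takes time $O(i^2R\log^2(ib))$, and there are at most $1+r/b$ rounds. If $R\ge2D$, the survey ends with $K=W$.*

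*Proof.* By induction, $|K_i|=1+(i-1)b$, and $\hat d\le(i-1)R$ on $K_i$ at the start of round $i$. This bounds the number of rounds and shows that round $i$ has fewer than $2i$ blocks. Released arcs have length at most $iR\le2^L\ell$, as the conveyor requires.

A run claims only vertices of its block and of $K\setminus K_i$. Hence $B\le2b$ and $A\le b+13B\le27b$. Lemma 6.2(ii) gives $S\le58b$, so there are enough agents. Connectivity and the time bound follow from Lemma 6.2(i).

Suppose that $R\ge2D$, that round $i$ is not full, and that some $w\in W$ is still outside $K$. Take a path in $G$ from $p_0$ to $w$ of length at most $R$. Let $u$ be its last vertex in $K_i$, and choose a block containing $u$. Follow the tree from the top of this block to $u$, and continue along the path to $w$.

The resulting path has length at most $iR$. For each of its arcs $(x,y)$ after $u$, we have $\hat d(x)+|xy|\le(i-1)R+R$ once the vertices up to $x$ are claimed. So Lemma 6.2(iii) applies to the run for this block. Since $B\ell\le2R$ and $S\ell\le58R$, the vertex $w$ is claimed by time $T_i$. This is a contradiction. ∎

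**Lemma 6.4 (Mapping).** *Let $\mu=\lceil r/N\rceil$. Any team of $N\ge1$ agents can map $\mathcal E$ and return to $p_0$, staying connected, in time*
$$O\big(\min\{r\Delta,\ \mu^3D\log^2(2r)\}\big).$$

*Proof.* The first method is depth-first search of $G$ with the whole team moving together. It takes time at most $2r\Delta$. If $N<120$, this is $O(\mu D)$ and we are done.

For the second method, put $b_{\max}=\lfloor N/60\rfloor\ge2$. Let $R_0\le\min\{D,\Delta\}$ be the length of an edge at $p_0$. Starting with $R=R_0$ and $b=2$, call SURVEY repeatedly from scratch until a call ends with $K=W$. Update the parameters as follows.

- If $b<b_{\max}$ and the first round is full, abandon the call and replace $b$ by $\min\{b^2,b_{\max}\}$.
- If a call stops with $K\ne W$, double $R$.

Lemma 6.3 gives $R<4D$ throughout. Also $b\le(r+1)^2$, because $b$ is increased only when $|W|>b$.

A call with $b<b_{\max}$ has one round and costs $O(R\log^2b)$. The quantity $R\log^2b$ at least doubles from one such call to the next, so together they cost $O(D\log^2(2r))$. A call with $b=b_{\max}$ costs $O(\mu^3R\log^2(2r))$, and $R$ doubles between these calls. The second method therefore takes time $O(\mu^3D\log^2(2r))$.

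To obtain the minimum, run each method from scratch for time $T=R_0,2R_0,4R_0,\dots$ until one finishes. After an interruption, the team can regroup at $p_0$ in time $O(T)$. ∎

### D. Performance Analysis

The complete algorithm maps $\mathcal E$ by Lemma 6.4 and then executes the fastest applicable plan of Section V. For Theorem 5.4 it takes $\varepsilon=\min\{1,(N-g)/r\}$, provided this is positive. If $N<g$, it reports that the task is infeasible.

**Theorem 6.5 (Convergence and Deployment Time).** *Let $N$ agents start at a vertex of an unknown nonconvex polygonal environment, under the assumptions of Sections III and IV. The deterministic algorithm above has the following properties.*

*(i) The agents' visibility graph is connected at all times.*

*(ii) If $N\ge g$, the agents achieve full coverage, and $t^*=O(r\Delta)$.*

*(iii) If $N\ge g+\varepsilon r$ for some $0<\varepsilon\le1$, then $t^*=O(\varepsilon^{-6}D\log^2(2r))$.*

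*(iv) If $N\ge\lfloor (n+2h-2)/2\rfloor$, the agents achieve full coverage, and $t^*=O(D\log^2n)$.*

*Proof.* Mapping and all three plans preserve connectivity. This proves (i) and justifies the use of a single controller.

For (ii), mapping takes time $O(r\Delta)$, and the plan of Lemma 5.1 takes at most $(r+1)\Delta$.

For (iii), we have $\mu\le\lceil1/\varepsilon\rceil$. Add the bounds of Lemma 6.4 and Theorem 5.4.

For (iv), Theorem 5.2 shows that $N\ge g$. Since $r\le n-3\le2N$, we have $\mu\le2$. Mapping then takes time $O(D\log^2n)$, and placement takes $O(D\log n)$. ∎

**Remark 6.6 (Team Size).** Part (iv) covers every team size for which [1] guarantees coverage, and one smaller size when $n$ is odd. Since $g\le\lfloor (n+h-2)/2\rfloor$ [6], part (iii) always applies to $\lfloor (n+h-2)/2\rfloor+\varepsilon r$ or more agents. Part (ii) is the simple strategy of mapping first and placing afterward, which also appears in [6]. It ensures that our guarantee is never worse than $O(n\Delta)$.

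**Remark 6.7 (Computation).** Finding a minimum connected guard set is NP-hard (see [1]), and our use of it relies on assumption 6. Minimality was needed only to ensure $|\Gamma|\le|W|$. Parts (ii) and (iii) therefore hold for any rule that produces a connected guard set of size at most $|W|$, with $g$ replaced by that size.

### E. A Lower Bound

We adapt the tree adversaries of Dynia, Łopuszański and Schindelhauer [15] and of Disser et al. [16] to continuous motion with vision. A related bound for the round model is in [5].

**Theorem 6.8 (Lower Bound).** *For every deterministic algorithm and every sufficiently large $N$, there is an orthogonal polygon without holes, with $N-8<n\le N$ and $4\le D\le13$, on which $N$ agents need time $\Omega(\log n/\log\log n)$.*

*Proof.* Consider the shape
$$([0,2]\times[0,1])\cup([1,2]\times[0,4])\cup([1,3]\times[3,4]).$$
Its *mouth* is the left edge, its *tip* is the right edge, and its *inner part* is the portion with $x\ge1$. The tip cannot be seen from the mouth side of the inner part. Indeed, such a line of sight would have height at most 1 at $x=1$ and at least 3 at $x=2$, hence at least 5 at $x=3$.

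A *$w$-hook* is a translate of this shape, scaled horizontally by $w$ and vertically by any positive factor. A *$(k,w)$-comb* on a vertical segment $J$ is the rectangle of width $w$ with left side $J$, with $k$ $w$-hooks attached by their mouths to its right side. The hooks occupy disjoint horizontal strips in the interior of the strip spanned by $J$.

Put $q=\lfloor\log N/(4\log\log N)\rfloor$ and $\beta=q^3$, so that $\beta^q\le N^{3/4}$. Begin with a $(\beta^q,1)$-comb on a unit segment whose lower end is $p_0$. A *branch* is one of its hooks together with everything later attached beyond it. A hook is *fresh* if nothing is attached to its tip and no agent has entered its inner part. Attaching a comb to a fresh tip changes no past observation. We may therefore construct the polygon while simulating the algorithm.

At each time $i=0,\dots,q$ we maintain $\beta^{q-i}$ *live* branches, each with a fresh hook. At time $i<q$, keep the fraction $1/\beta$ of the live branches containing the fewest agents. Together they contain at most $N/\beta$ agents. In each kept branch, if it contains $a$ agents, attach an $(aq+1,1/q)$-comb to a fresh tip.

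During the next unit of time, no agent from outside that branch can reach the new comb. The inner parts of its hooks are at mutual distance at least $2/q$. Each of the $a$ agents therefore enters at most $q/2+1\le q$ of them, and one hook stays fresh.

At time $q$ a fresh hook remains. The number of hooks so far is at most $2\beta^q+q^2N/\beta=o(N)$. The polygon has 4 vertices plus 8 per hook. Attach one more comb, with $w=1/q$, to the fresh tip so that $N-8<n\le N$. No agent has seen this comb by time $q$, so $t^*>q$.

Every point can be reached from $p_0$ with horizontal travel at most $4+4(q+1)/q\le10$. The vertical travel in a comb is at most twice its height, and heights shrink by a factor of at least 4 along a branch. So the total vertical travel is less than 3. The first comb has width 4, and hence $4\le D\le13$. ∎

In these polygons a team with a map could occupy $W$ along $Z$ in time $D$. The delay is thus caused by not knowing the environment.

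## VII. Conclusion

When only travel takes time, a connected team can deploy into an unknown polygon with holes in time $O(D\log^2n)$. This holds with $\lfloor (n+2h-2)/2\rfloor$ agents, and also with $g+\varepsilon r$ agents for any fixed $\varepsilon>0$. The constants are large, and we have not tried to optimize them or to simulate the algorithm.

Three questions remain open. The first is to close the gap between the factors $\log n/\log\log n$ and $\log^2n$. The second is whether exactly $\lfloor (n+h-2)/2\rfloor$ agents can always deploy in time $D\,\mathrm{polylog}\,n$; in general we prove only $O(r\Delta)$ for that team size. The third is whether similar bounds hold when messages take time.
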